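# Intrinsic dimension and Gaussian kernel sums from noisy data in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We recover the dimension of an arbitrary closed manifold in $\mathbb R^N$ from samples with Gaussian noise, in polynomial time and at the optimal noise level. Suppose that the reach is at least $\tau$ and that balls of radius $c_0\tau$ centered on the manifold have mass at least $1/k$. For unknown noise $\sigma\le c\tau/\sqrt{\log k}$ per coordinate, we compute the dimension and a Hausdorff approximation in time $\mathrm{poly}(N,k)$, with constants independent of the intrinsic dimension. For known noise of any size, we estimate the Gaussian kernel sums of the clean distribution. A lower bound shows that polynomially many samples do not suffice when $\sigma\sqrt{\log k}/\tau\to\infty$.

## 1. Introduction

We study how to find the dimension $d$ of a submanifold $\Omega\subset\mathbb R^N$ from independent copies of
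$$Y=X+\sigma Z,\qquad Z\sim\mathcal N(0,I_N),$$
where $X$ is supported on $\Omega$ and independent of $Z$.

Without noise, a standard tool is the Gaussian kernel $K_t(x,y)=e^{-\|x-y\|^2/t}$. With $X'$ an independent copy of $X$, the local and global kernel sums are
$$S(x,t)=\mathbb E K_t(x,X),\qquad S(t)=\mathbb E K_t(X,X').$$
Both scale as $t^{d/2}$ for small $t$ [3], so that
$$d\approx 2\log_2\frac{S(x,2t)}{S(x,t)}.\tag{1.1}$$
Andersson [1] proved finite-sample bounds for the empirical version of (1.1). The experiments in [1] include ambient Gaussian noise, but its theorems concern clean data.

The effect of noise on the kernel is explicit:
$$\mathbb EK_t(x,Y)=(1+2\sigma^2/t)^{-N/2}\,S(x,t+2\sigma^2).$$
The prefactor can be divided out. However, $K_t^2=K_{t/2}$, so the relative second moment acquires a factor of about $e^{2N\sigma^4/t^2}$. The corrected estimator is therefore useful only for $\sigma\lesssim\sqrt t\,N^{-1/4}$, up to logarithms. Our question is whether this loss is necessary. How much noise can an efficient dimension estimator tolerate?

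The answer depends on the reach $\tau$ and on a size parameter $k$, the inverse mass of a ball of radius comparable to $\tau$. These enter through
$$\Lambda=\frac{\sigma^2\log k}{\tau^2},$$
which does not involve $N$.

**Our contributions:**

1. We denoise any distribution on a connected set covered by $k$ balls of radius $r$, with error $O(r)$, whenever $\sigma\le cr/\sqrt{\log k}$ (Theorem 1). The time is $\mathrm{poly}(N,k)$, the noise level is unknown, and nothing is assumed below scale $r$.
2. For $\Lambda\le c$, we recover the exact dimension and a Hausdorff approximation of $\Omega$ in time $\mathrm{poly}(N,k)$ (Theorem 2). All constants are absolute.
3. For known $\sigma$, we estimate the clean kernel sums at every bandwidth (Theorem 3). For bounded $d$, the estimator (1.1) then recovers the dimension in time $N^{O(1)}k^{O(1+\Lambda)}$ (Corollary 3.8).
4. We show that $k^{c\Lambda/\log^2\Lambda}$ samples are necessary for $C\le\Lambda\le\log k$, whatever the running time (Theorem 4).

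Thus polynomial time reaches the same noise level as polynomial sample size.

**Paper organization:** Section 2 discusses earlier work. Section 3 states and proves the theorems, and Section 4 lists what remains open. The appendices contain the classical results we use and the proofs of the lemmas.

## 2. Background and Related Work

Kernel matrices under high-dimensional noise were analyzed by El Karoui [6] and by Landa and Cheng [13]. Multiscale PCA was analyzed by Little, Maggioni and Rosasco [16]. These approaches rely on concentration of noisy distances, and the admissible noise per coordinate decreases as a power of $N$. Genovese et al. [12] treat noise of fixed size by deconvolution, in fixed ambient dimension.

The closest results on manifolds are due to Fefferman, Ivanov, Lassas and Narayanan. In [9] they fit a general manifold when $\sigma\lesssim d^{-C}\tau/\sqrt{N'}$, where $N'$ is the smaller of $N$ and a power of the normalized volume. In [10] they allow large noise for manifolds that are touched at every point by an enclosing ball of bounded radius. There the running time is polynomial in $N$ when the other parameters are fixed. See [8] for a related convex approach. The polynomial-time guarantees we know for general manifolds lose a power of $\min(N,k)$ in the noise level. We replace this power by $\sqrt{\log k}$.

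For a finite set $\Omega$, the model is a Gaussian mixture. Regev and Vijayaraghavan [18] identified $\sigma\sqrt{\log k}$ as the critical separation, and Theorem 4 is an analogue of their lower bound. Li and Liu [15] cluster in polynomial time at separation $\sigma\log^{1/2+c}k$. Diakonikolas and Kane [4] reach the critical separation when all distances between the means are comparable. See also [5] for density estimation.

These algorithms do not directly apply to a manifold. A discretization at scale $\eta$ has about $\eta^{-d}$ unseparated atoms, and its error need not be negligible over $\mathrm{poly}(\eta^{-d})$ samples. For continuous mixing measures covered by $k$ balls of radius $O(\sigma)$, Gatmiry, Kelner and Lee [11] estimate the noisy density in quasi-polynomial time.

We borrow three ideas:

- compressing tensor powers by successive projections [15, 4];
- controlling the discarded part in operator norm, as in the learning of product states [2];
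- splitting one Gaussian observation into independent noisier ones (see [14]).

The new ingredient is a rejection step between the projections, analyzed by anti-concentration. It yields a test that needs no finite support, separation or low rank (Proposition 3.5).

## 3. Methodology and main results

Let $\mu$ be the law of $X$ and $\Omega$ its support. The *cost* of a procedure is its number of observations plus its number of real arithmetic operations. A Gaussian draw counts as one operation. Symmetric eigendecomposition and linear programming are treated as polynomial-time primitives. Unless stated otherwise, $C$, $c$ and the degrees in $\mathrm{poly}(\cdot)$ are positive absolute constants. Always $k\ge2$ and $0<\varepsilon,\delta<1/2$.

**Definition 3.1 ($(d,\tau,k)$-regularity).** The measure $\mu$ is *$(d,\tau,k)$-regular* if $\Omega$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$, and
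$$\mu(B_{c_0\tau}(x))\ge 1/k\qquad\text{for all }x\in\Omega.$$
The small absolute constant $c_0$ is fixed in the proof of Theorem 2.

**Example 3.2.** The uniform distribution on such a manifold of volume $V$ is regular with $k=C^dV/(\omega_d\tau^d)$, where $\omega_d$ is the volume of the unit $d$-ball [17, Lemma 5.3].

### 3.1. A proximity test

We first learn to decide, from a single observation $Y$, whether $X$ is near the origin.

Suppose that $\sigma$ is known. Draw independent standard Gaussian vectors $G_1,\dots,G_n$ with average $\bar G$, and put
$$Y_j=Y+\sigma\sqrt n\,(G_j-\bar G).$$
Computing covariances shows that, given $X$, these are independent with law $\mathcal N(X,n\sigma^2I)$. If $n\sigma^2\le1$, we add independent noise to make the law $\mathcal N(X,I)$. We call the resulting vectors *views*.

A *chain* of width $D$ is a sequence of matrices with orthonormal rows,
$$U_i:\mathbb R^{D_{i-1}}\otimes\mathbb R^N\to\mathbb R^{D_i},\qquad D_0=1,\quad D_i\le D.$$
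Starting from $\psi_0=m_0=1$, define
$$\psi_i=U_i(\psi_{i-1}\otimes Y_i),\qquad m_i(x)=U_i(m_{i-1}(x)\otimes x).$$
Let $\psi_i'$ be computed from a second set of views $Y_j'$ of the same point. Write $\mathbb E_x$ for expectation given $X=x$, and put
$$Q_i=\langle\psi_i,\psi_i'\rangle,\qquad \Sigma_i(x)=\mathbb E_x\psi_i\psi_i^{\top}.$$
The vector before each projection and its discarded part are
$$v_i(x)=m_i(x)\otimes x,\qquad e_i(x)=(I-U_{i+1}^\top U_{i+1})v_i(x).$$
They satisfy
$$\langle m_{i+1}(u),m_{i+1}(x)\rangle=\langle u,x\rangle\langle m_i(u),m_i(x)\rangle-\langle e_i(u),v_i(x)\rangle.\tag{3.1}$$

**Lemma 3.3 (Moments and anti-concentration).** There is an absolute $C_0\ge1$ such that, for every chain and every $x$:

1. $\mathbb E_x\psi_i=m_i(x)$, $\|m_i(x)\|\le\|x\|^i$, and $m_i(x)m_i(x)^\top\preceq\Sigma_i(x)\preceq(1+\|x\|^2)^iI$.
2. $\mathbb E_xQ_i=\|m_i(x)\|^2$ and $\mathbb E_xQ_i^2=\|\Sigma_i(x)\|_F^2\le D(1+\|x\|^2)^{2i}$.
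3. $\mathbb P_x(|Q_i|\le a)\le C_0^{2i}\big(a/\|\Sigma_i(x)\|_F\big)^{1/2}$ for all $a>0$.

**Lemma 3.4 (Truncation).** Let $A\succeq0$ have trace at most $D\theta$, and let $\hat A$ be symmetric with $\|\hat A-A\|\le\theta$. Let the rows of $U$ be the top $D$ eigenvectors of $\hat A$, or all of them if there are fewer. Then $e^\top Ae\le3\theta$ whenever $Ue=0$ and $\|e\|\le1$.

Near the origin, $Q_i$ grows with the width only as $\sqrt D$, although $\|\psi_i\|^2$ grows as $D$. If we reject observations with large $|Q_i|$, the remaining signal has trace of order $\sqrt D$. Keeping $D$ eigenvectors then leaves an error of order $D^{-1/2}$ in each direction.

**Proposition 3.5 (Proximity test).** There is an absolute $H\ge1$ with the following property. Let $X$ be any random vector with $\mathbb E\|X\|^4\le R^4$, and let $0<r\le R$. Suppose that $\sigma$ is known and
$$\sigma\le cr\big/\sqrt{\log(R/(r\varepsilon))}.$$
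At cost $\mathrm{poly}(N,R/r,1/\varepsilon,1/\delta)$ one can construct and evaluate a randomized test of a single observation. With probability at least $1-\delta$ over the construction, its acceptance probability $w(x)$ given $X=x$ satisfies
$$w(x)\ge1-\varepsilon\qquad\text{for }\|x\|\le r,\tag{3.2}$$
$$\mathbb E\big[w(X)\mathbf 1\{\langle u,X\rangle\ge Hr\}\big]\le\varepsilon\qquad\text{for all }\|u\|\le1.\tag{3.3}$$

*Proof.* Scale so that $r=1$, and set
$$D=\lceil64R^4/\varepsilon^4\rceil,\quad J=\lceil\log D\rceil,\quad C_1=4C_0^4,\quad H=4\sqrt{C_1},\quad b_i=C_1^i/\varepsilon.$$
By the noise condition, each observation supplies $10J$ views.

*The test.* Suppose that $U_1,\dots,U_i$ have been chosen. A trial at level $i$ uses $2i$ views, and succeeds if $|Q_j|\le4^j\sqrt D/\varepsilon$ for all $1\le j\le i$. An observation *passes level $i$* if four trials on disjoint views succeed. Let $w_i(x)$ be the probability of this. Then $w_0=1$, and $w_i$ is nonincreasing in $i$. The final test is level $J$, so $w=w_J$.

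For $\|x\|\le1$, Lemma 3.3(2) and Chebyshev's inequality bound the rejection probability by $4\sum_{j\ge1}\varepsilon^24^{-j}\le\varepsilon$. This proves (3.2).

For arbitrary $x$, Lemma 3.3(3) and then Lemma 3.3(1) give
$$w_i(x)\|\Sigma_i(x)\|_F^2\le Db_i^2,\qquad w_i(x)\|m_i(x)\|^2\le\sqrt D\,b_i.\tag{3.4}$$

*Choosing $U_{i+1}$.* For $0\le i<J$, put
$$A_i=\mathbb E\big[w_i(X)v_i(X)v_i(X)^\top\big],\qquad\theta_i=b_iR^2/\sqrt D.$$
By (3.4), $\operatorname{tr}A_i\le D\theta_i$. A fresh observation gives the unbiased estimate
$$\mathbf 1\{\text{pass level }i\}\,(\psi_i\otimes Y_{i+1})(\psi_i'\otimes Y_{i+1}')^\top,\tag{3.5}$$
where the three factors use disjoint views. Its expected squared Frobenius norm is
$$\mathbb E\big[w_i(X)(\operatorname{tr}\Sigma_i(X))^2(\|X\|^2+N)^2\big]\le D^2b_i^2(R^2+N)^2,$$
by (3.4) and $(\operatorname{tr}\Sigma_i)^2\le D\|\Sigma_i\|_F^2$.

Average $\lceil JD^3(1+N)^2/\delta\rceil$ copies and symmetrize. Except with probability $\delta/J$, the result is within $\theta_i$ of $A_i$. Choose $U_{i+1}$ as in Lemma 3.4. With probability at least $1-\delta$ we obtain
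$$\mathbb E\big[w_i(X)\langle e_i(u),v_i(X)\rangle^2\big]\le3\theta_i\qquad\text{for all }i<J,\ \|u\|\le1.\tag{3.6}$$

*Proof of (3.3).* Fix $u$ and define
$$F(x)=\sum_{i<J}H^{-i-1}|\langle e_i(u),v_i(x)\rangle|.$$
If $\langle u,x\rangle\ge H$, dividing (3.1) by $\langle u,x\rangle^{i+1}$ and summing gives
$$\left|\frac{\langle m_J(u),m_J(x)\rangle}{\langle u,x\rangle^J}-1\right|\le F(x).$$
By (3.6), $w\le w_i$ and Minkowski's inequality,
$$\mathbb E[w(X)F(X)^2]\le\Big(\sum_{i<J}H^{-i-1}\sqrt{3\theta_i}\Big)^2\le\frac{R^2}{\varepsilon\sqrt D}\le\frac\varepsilon8.$$
Points with $F>1/2$ therefore contribute at most $\varepsilon/2$ to (3.3). Every other point with $\langle u,x\rangle\ge H$ has $\|m_J(x)\|\ge H^J/2$. For these, (3.4) gives
$$w(x)\le4\sqrt D\,16^{-J}/\varepsilon\le\varepsilon/2.\qquad\square$$

### 3.2. Denoising and dimension recovery

Applied to differences of observations, the test identifies neighbors. We denoise a point by averaging its neighbors.

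**Theorem 1 (Denoising).** *Suppose that $\Omega$ is covered by $k$ balls of radius $r$ and has diameter at most $2kr$. The diameter bound is automatic if $\Omega$ is connected. Suppose that*
$$\sigma\le cr\big/\sqrt{\log(k/\varepsilon)}.$$
*Given $k,r,\varepsilon$ but not $\sigma$, one can construct and evaluate, at cost $\mathrm{poly}(N,k,1/\varepsilon)$, a randomized map $\mathcal D$ such that*
$$\mathbb P\big(\|\mathcal D(Y)-X\|\le Cr\big)\ge1-\varepsilon.$$
*The probability is over the construction and a fresh pair $(X,Y)$.*

*Proof.* Scale so that $r=1$, and let $\bar\sigma\le1/2$ be the stated bound on $\sigma$. Put
$$p_0=\varepsilon/(10k),\qquad\varepsilon_1=\varepsilon p_0/(50k^3).$$
Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $\Delta=X-X'$. Then $\|\Delta\|\le2k$, and the support of $\Delta$ is covered by $k^2$ balls of radius $2$.

*Step 1: projection.* Estimate the second moment matrix of $Y-Y'$ to within $\varepsilon_1/3$, with failure probability $\varepsilon/10$. This matrix is $\mathbb E\Delta\Delta^\top+2\sigma^2I$, and a multiple of the identity does not affect eigenvectors. Let $P$ project onto the top $N'=\min(N,\lceil12k^2/\varepsilon_1\rceil)$ eigenvectors of the estimate. By Lemma 3.4,
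$$\mathbb P(\langle u-Pu,\Delta\rangle>1)\le\varepsilon_1\qquad\text{for }\|u\|\le1.\tag{3.7}$$

*Step 2: one test for each candidate noise level.* Consider the values $s_l^2=l\varepsilon_1/N'$, $l=0,1,\dots$, that lie in $[0,2\bar\sigma^2]$. Let $L$ be their number. Let $l^*$ be the largest index with $s_l^2\le2\sigma^2$.

For $l\le l^*$, we may represent $P(Y-Y')$ as an observation at noise level $s_l$ of
$$\Delta_l=P\Delta+\sqrt{2\sigma^2-s_l^2}\;G,$$
where $G$ is an independent standard Gaussian vector in the range of $P$.

For every $l$, run the construction of Proposition 3.5 on projected differences. Use noise level $s_l$, radius $3$, $R=2k+2\sqrt{N'}$, error $\varepsilon_1/L$ and failure probability $\varepsilon/(10L)$. Both $R$ and $L/\varepsilon_1$ are $\mathrm{poly}(k/\varepsilon)$, so the noise condition holds. We claim nothing about $l>l^*$. Condition on the success of Step 1 and of the constructions with $l\le l^*$.

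Since $\mathbb E\|\Delta_{l^*}-P\Delta\|^2\le\varepsilon_1$, property (3.2) gives
$$\mathbb P(\|\Delta\|\le2\text{ and test }l^*\text{ rejects})\le2\varepsilon_1.\tag{3.8}$$

If $\|\Delta\|>3H+6$, then $\langle u,\Delta\rangle>3H+2$, where $u$ is the direction of one of the $k^2$ centers. Outside the event in (3.7), we then have $\langle Pu,P\Delta\rangle>3H+1$. By (3.3) and a Gaussian tail bound, the probability that this holds and test $l\le l^*$ accepts is at most
$$\varepsilon_1/L+e^{-1/(4\bar\sigma^2)}\le2\varepsilon_1/L.$$
Summing over $l$ and $u$ gives
$$\mathbb P(\|\Delta\|>3H+6\text{ and some test }l\le l^*\text{ accepts})\le3k^2\varepsilon_1.\tag{3.9}$$

*Step 3: averaging.* Given $Y$, apply all tests to $P(Y-Y')$ as $Y'$ ranges over a fresh reference sample. Select the first test that accepts a fraction at least $p_0/3$. Let $\mathcal D(Y)$ be the average of the points $Y'$ it accepts. If there is no such test, return $Y$.

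Except with probability $\varepsilon/10$, the point $X$ lies in a covering ball of mass at least $p_0$. By Markov's inequality, except with probability $\varepsilon/10$, the events in (3.8) and (3.9) have total conditional probability at most $p_0/k$ given $(X,Y)$. Fix a pair with both properties, and let $p_l$ be the conditional acceptance probability of test $l$. Then $p_{l^*}\ge p_0/2$.

By Chebyshev's inequality, a reference sample of polynomial size has two properties except with probability $\varepsilon/10$:

- It estimates every $p_l$ to within $p_0/12$.
- Whenever $p_l\ge p_0/4$, it estimates $\mathbb E[Y'\mid\text{test }l\text{ accepts}]$ to within $1$.

The selected test therefore has $l\le l^*$ and $p_l\ge p_0/4$. For this test,
$$\big\|\mathbb E[X'-X\mid\text{accept}]\big\|\le3H+6+2k\,\frac{p_0/k}{p_0/4}=3H+14.$$
By (A2), the conditional mean of $Y'-X'$ has norm at most $\sigma\sqrt{2\log(4/p_0)}\le1$. Hence $\|\mathcal D(Y)-X\|\le3H+16$. $\square$

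To obtain constants independent of $d$, we must read the dimension from an approximation whose error is a fixed fraction of the reach.

**Lemma 3.6 (Dimension from an approximation).** There is an absolute $c_1>0$ with the following property. Let $\Omega$ be as in Definition 3.1, and let a finite set $\mathcal A$ be within Hausdorff distance $c_1\tau$ of $\Omega$. Then $d$ can be computed from $\mathcal A$ and $\tau$, with probability at least $0.99$, in time $\mathrm{poly}(N,|\mathcal A|)$.

**Theorem 2 (Dimension recovery).** *Let $\mu$ be $(d,\tau,k)$-regular, and let*
$$\sigma\le c\tau\big/\sqrt{\log k}.$$
*There is a procedure of cost $\mathrm{poly}(N,k)$ that is given only $\tau$, $k$ and the observations. With probability at least $0.97$, it returns $d$ and a finite set within Hausdorff distance $c_1\tau$ of $\Omega$.*

*Proof.* Let $r=c_0\tau$. Choose a maximal subset of $\Omega$ with pairwise distances greater than $2r$. The balls of radius $r$ around its points are disjoint, so there are at most $k$ of them. The doubled balls cover $\Omega$.

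Apply Theorem 1 to $n=\lceil k\log(100k)\rceil$ fresh observations, with $\varepsilon=1/(100n)$. With probability at least $0.98$, every denoising error is at most $Cr$ and each of the disjoint balls contains a clean point. The denoised set is then within Hausdorff distance $(C+3)r$ of $\Omega$. Fix $c_0\le c_1/(C+3)$ and apply Lemma 3.6. $\square$

### 3.3. Kernel sums at every noise level

For larger noise, we use the test only to confine the data to a ball. On that ball the kernel is close to a polynomial in $\|X-x\|^2$, whose mean is estimated with a second chain.

**Theorem 3 (Clean kernel sums).** *Let $\sigma$ be known, $d\ge1$, $x\in\mathbb R^N$ and $t>0$. Suppose that $\Omega\subset B_{k\sqrt t}(x)$ and that, for every $0<\eta\le1$, it is covered by $k\eta^{-d}$ balls of radius $\eta\sqrt t$. Then $S(x,t)$ can be estimated to within $\varepsilon$, with probability at least $0.99$, at cost*
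$$N^C(k/\varepsilon)^{Cd(1+d\sigma^2/t)}.$$

*Proof.* Take $x=0$ and $t=1$. It suffices to achieve error $5\varepsilon$. Set
$$\ell=\log(k/\varepsilon),\qquad J=\Big\lceil C_3(1+d\sigma^2)\ell+\frac{\log N}d\Big\rceil,\qquad\rho=\frac J{C_2\sqrt\ell},\qquad\varepsilon'=e^{-C_4dJ}.$$
We choose $C_2$ first, then $C_4$, and finally $C_3\ge C_2$. Note that
$$k/\varepsilon\le e^J,\qquad N\le e^{dJ},\qquad\rho^2\ge C_3C_2^{-2}(1+d\sigma^2)J.\tag{3.10}$$
For large $C_2$, (A3) gives a polynomial $f(s)=\sum_{i\le J}f_is^i$ with
$$\sup_{0\le s\le1}|f(s)-e^{-\rho^2s}|\le\varepsilon,\qquad\sum_i|f_i|\le C^J.$$

*Step 1: localization.* Split each observation into two conditionally independent halves of noise variance $2\sigma^2$. On a separate sample, build the test of Proposition 3.5 for the first half. Use $r=\rho/(2H)$, $R=\max(k,r)$, error $\varepsilon'$ and $\delta=10^{-3}$. For large $C_3$, (3.10) gives its noise condition, and also $r^2\ge\max(\ell,4)$.

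If $\|X\|>\rho$, then $\langle u,X\rangle\ge\rho-2\ge Hr$ for the direction $u$ of one of the $k$ centers of a unit cover. Thus
$$\mathbb P(\text{accept and }\|X\|>\rho)\le k\varepsilon'.\tag{3.11}$$
Let $\chi$ indicate that the test accepts and $\|X\|\le\rho$. We first analyze the procedure as if $\chi$ were observable.

Define a subprobability measure on the unit ball by $\nu(B)=\mathbb E[\chi\mathbf 1\{X/\rho\in B\}]$. By (3.2),
$$\Big|S(0,1)-\int f(\|z\|^2)\,d\nu(z)\Big|\le\varepsilon'+e^{-r^2}+\varepsilon\le3\varepsilon.\tag{3.12}$$

*Step 2: a second chain.* Since $4J\sigma^2\le\rho^2$, the second half supplies $2J$ views of $X/\rho$. Build a chain of width $D$ from the matrices $A_i=\int v_iv_i^\top d\nu$, which have trace at most $1$. Estimate them by (3.5), with $\chi$ as the indicator. The expected squared Frobenius norm is at most $(2^JD(1+N))^2$.

Hence $CJ4^JD^4N^2$ observations per level give accuracy $1/D$ at all levels, except with probability $10^{-3}$. By Lemma 3.4,
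$$\int|\langle e_i(u),v_i(z)\rangle|\,d\nu(z)\le\sqrt{3/D}\qquad\text{for }\|u\|\le1.$$

Cover the support of $\nu$ by $k\eta^{-d}$ balls of radius $2\eta$ centered in that support. The vector $e_i(z)$ is a linear contraction of $z^{\otimes(i+1)}$, so $e_i$ is $J$-Lipschitz on the unit ball. If $z$ lies in the ball centered at $u$, then
$$\|e_i(z)\|^2=\langle e_i(z),v_i(z)\rangle\le|\langle e_i(u),v_i(z)\rangle|+2J\eta.$$
Also, (3.1) gives $0\le\|z\|^{2i}-\|m_i(z)\|^2\le\sum_{j<i}\|e_j(z)\|^2$. Therefore
$$\Big|\int f(\|z\|^2)\,d\nu-\mathbb E\Big[\chi\sum_if_iQ_i\Big]\Big|\le C^JJ\Big(k\eta^{-d}\sqrt{3/D}+2J\eta\Big).\tag{3.13}$$
This is at most $\varepsilon$ for $\eta=e^{-C'J}$ and $D=\lceil e^{C''dJ}\rceil$, with suitable absolute $C',C''$.

*Step 3: averaging.* By Lemma 3.3(2), the variable $\chi\sum_if_iQ_i$ has second moment at most $C^JD$. Averaging $e^{CdJ}$ fresh copies estimates its mean to within $\varepsilon$, except with probability $10^{-3}$. With (3.12) and (3.13), the total error is at most $5\varepsilon$.

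Steps 2 and 3 use $n\le e^{CdJ}$ observations, where $C$ does not depend on $C_3$ or $C_4$. Choose $C_4$ so that $nk\varepsilon'\le10^{-3}$. By (3.11), replacing $\chi$ by the observable acceptance indicator changes the output with probability at most $10^{-3}$. The total cost is $e^{O(dJ)}$, as claimed. $\square$

To apply this to (1.1), we need the multiplicative bounds of [1] at a bandwidth of order $\tau^2/\log k$.

**Lemma 3.7 (Multiplicative bounds).** Let $\mu$ be $(d,\tau,k)$-regular with $d\le\bar d$. Suppose that it has a density $p$ whose logarithm is $(1/\tau)$-Lipschitz along $\Omega$. There is $a=a(\bar d)>0$ such that, for all $x\in\Omega$, $0<\rho\le c_0\tau$ and $0<t\le2a\tau^2/\log k$,
$$p(x)\tau^d\ge\frac ak,\qquad\mu(B_\rho(x))\ge\frac ak\Big(\frac\rho\tau\Big)^d,\qquad\Big|\frac{S(x,t)}{p(x)(\pi t)^{d/2}}-1\Big|\le0.01.$$

**Corollary 3.8 (The kernel estimator under noise).** Assume the conditions of Lemma 3.7, let $\sigma$ be known, and put $t=a\tau^2/\log k$. At cost $N^Ck^{C(\bar d)(1+\Lambda)}$ one can compute estimates $\hat S(t),\hat S(2t)$ such that
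$$\mathbb P\Big(\Big|2\log_2\frac{\hat S(2t)}{\hat S(t)}-d\Big|<\frac14\Big)\ge0.98.$$
The same holds for the local sums at any given $x\in\Omega$.

*Proof.* The lower mass bound and connectedness give the hypotheses of Theorem 3 at $t$ and $2t$, with $(k,d)$ replaced by $(k^{C(\bar d)},\bar d)$. The sums are at least $k^{-C(\bar d)}$, so we obtain relative error $0.01$ at the stated cost. The slope then has error at most $2\log_2(1.03/0.97)<1/4$.

The global sum is the local sum of $X-X'$ at the origin. Apply Theorem 3 to $Y-Y'$, with covering exponent $2\bar d$, and integrate Lemma 3.7 over $x$. $\square$

### 3.4. A lower bound

**Lemma 3.9 (A curve and a surface with equal moments).** Let $m$ be an integer and $1000\le b\le2^m$. Put $\tau=\sqrt m/b$ and $M=\lfloor bm/1000\rfloor$. The sphere of radius $\sqrt{3m}$ in $\mathbb R^{2m+4}$ contains a smooth closed curve and a smooth two-dimensional torus such that:

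1. both have reach at least $\tau$;
2. their uniform distributions have the same moments up to degree $M$;
3. each gives mass at least $cb^{-m}$ to every ball of radius $c_0\tau/2$ centered on it.

**Theorem 4 (Optimality of the noise level).** *Let $d\ge1$, $k\ge C^d$, $N\ge\log k$ and $C\le\Lambda\le\log k$. There are two uniform distributions, one $(d,\tau,k)$-regular and one $(d+1,\tau,k)$-regular, that cannot be distinguished with success probability $2/3$ from fewer than*
$$\tfrac13\,k^{c\Lambda/\log^2\Lambda}$$
*noisy observations, even when $\sigma$ is known.*

*Proof.* Take $b=c_2\Lambda/\log\Lambda$ for a small constant $c_2$, and $m=\lfloor\log k/(2\log b)\rfloor$. For large $C$, Lemma 3.9 applies. Scale so that $\tau=\sqrt m/b$.

If $d\ge2$, multiply both manifolds by a $(d-1)$-sphere of radius $\tau$. The reach of a product is the minimum of the reaches. Balls of radius $c_0\tau$ have mass at least $c^db^{-m}\ge c^dk^{-1/2}\ge1/k$. The ambient dimension is at most $2m+4+d\le N$. A common independent factor does not affect total variation.

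Since $\log k\le4m\log b$, for small $c_2$ we have
$$\frac{3m}{\sigma^2}=\frac{3b^2\log k}\Lambda\le12c_2bm\le\frac M{e^2}.$$
By (A4), the squared total variation distance between the noisy laws is at most $\sum_{j>M}e^{-j}\le e^{-M}$. For $n$ observations the distance is at most $ne^{-M/2}$, and success probability $2/3$ requires it to be at least $1/3$. Finally, $M\ge c\Lambda\log k/\log^2\Lambda$. $\square$

Adding noise cannot make the problem easier. Hence no bound $\mathrm{poly}(N,k)$ on the sample size can hold when $k,\Lambda\to\infty$, already for $N=\lceil\log k\rceil$.

## 4. Conclusion and future work

We have shown that $\tau/\sqrt{\log k}$ is the critical noise level for dimension estimation, both for polynomial sample size and for polynomial time. The loss of a power of $N$ in empirical kernel sums can therefore be avoided, even for worst-case manifolds.

Several questions remain. Our polynomials have large degree, and we make no claim that the procedures are practical. Theorem 3 requires $\sigma$ to be known and has an exponent depending on $d$, whereas Theorem 2 has neither restriction. For large $\Lambda$, the upper and lower exponents differ by a factor $\log^2\Lambda$. Finally, the construction of views is specific to Gaussian noise.

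## References

[1] M. Andersson, Concentration bounds for intrinsic dimension estimation using Gaussian kernels, arXiv:2512.04861.

[2] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang, Learning the closest product state, arXiv:2411.04283.

[3] R. Coifman, Y. Shkolnisky, F. Sigworth, A. Singer, Graph Laplacian tomography from unknown random projections, *IEEE Trans. Image Process.* 17 (2008).

[4] I. Diakonikolas, D. Kane, Implicit high-order moment tensor estimation and learning latent variable models, arXiv:2411.15669.

[5] Do Ngoc Tuan, Dao Quang Hiep, Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures, arXiv:2611.36890.

[6] N. El Karoui, On information plus noise kernel random matrices, *Ann. Statist.* 38 (2010).

[7] H. Federer, Curvature measures, *Trans. Amer. Math. Soc.* 93 (1959).

[8] C. Fefferman, A. Gangopadhyay, M. Lassas, J. Marty, H. Narayanan, Denoising data using convex relaxations, arXiv:2605.02327.

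[9] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan, Fitting a manifold of large reach to noisy data, arXiv:1910.05084.

[10] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan, Fitting a manifold to data in the presence of large noise, arXiv:2312.10598.

[11] K. Gatmiry, J. Kelner, H. Lee, Learning mixtures of Gaussians using diffusion models, arXiv:2404.18869.

[12] C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Manifold estimation and singular deconvolution under Hausdorff loss, *Ann. Statist.* 40 (2012).

[13] B. Landa, X. Cheng, Robust inference of manifold density and geometry by doubly stochastic scaling, arXiv:2209.08004.

[14] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, Data fission: splitting a single data point, arXiv:2112.11079.

[15] J. Li, A. Liu, Clustering mixtures with almost optimal separation in polynomial time, arXiv:2112.00706.

[16] A. Little, M. Maggioni, L. Rosasco, Multiscale geometric methods for data sets I, *Appl. Comput. Harmon. Anal.* 43 (2017).

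[17] P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, *Discrete Comput. Geom.* 39 (2008).

[18] O. Regev, A. Vijayaraghavan, On learning mixtures of well-separated Gaussians, *FOCS* (2017).

[19] S. Sachdeva, N. Vishnoi, Faster algorithms via approximation theory, *Found. Trends Theor. Comput. Sci.* 9 (2014).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* 48 (2020).

## Appendix A. Classical inequalities

**(A1) Reach.** A closed submanifold has reach at least $\tau$ if and only if
$$\operatorname{dist}(y-x,T_x\Omega)\le\|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\Omega$$
[7, Theorem 4.18]. Its unit-speed geodesics then have acceleration at most $1/\tau$ [17, Proposition 6.1]. Within distance $c\tau$ of $x$, it is the graph over $T_x\Omega$ of a map $h$ with $\|h(z)\|\le\|z\|^2/\tau$ and $\|dh(z)\|\le C\|z\|/\tau$ [10, Lemma 3.4]. We take $c_0$ smaller than this $c$.

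**(A2) Conditional Gaussian means.** If $Z$ is standard Gaussian and $\mathcal E$ has probability $p$, then $v=\mathbb E[Z\mid\mathcal E]$ satisfies $\|v\|^2\le2\log(1/p)$. Indeed, Jensen's inequality gives $e^{\|v\|^2}\le\mathbb E[e^{\langle v,Z\rangle}\mid\mathcal E]\le e^{\|v\|^2/2}/p$.

**(A3) Polynomial approximation.** On $[0,b]$, the function $e^{-s}$ is approximated to within $\varepsilon$ by an explicit polynomial of degree $O\big(\sqrt{\max(b,\log(1/\varepsilon))\log(1/\varepsilon)}\big)$ [19, Theorem 4.1]. If a polynomial of degree at most $J$ is bounded by $2$ on $[0,1]$, its coefficients have absolute sum at most $2(4e)^J$. This follows by Lagrange interpolation at the points $j/J$.

**(A4) Moment matching** (see [21]). If probability measures $\mu_1,\mu_2$ on $B_R(0)$ have equal moments up to degree $M$, their convolutions with $\mathcal N(0,\sigma^2I)$ satisfy
$$\mathrm{TV}^2\le\sum_{j>M}\frac{(R^2/\sigma^2)^j}{j!}.$$
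Indeed, with $\lambda=\mu_1-\mu_2$, Cauchy–Schwarz against the centered Gaussian density gives $4\,\mathrm{TV}^2\le\iint e^{\langle x,y\rangle/\sigma^2}d\lambda(x)\,d\lambda(y)$. Now expand the exponential.

**(A5) Random projections and nets** [20, Chapters 4 and 5]. Fix a $d$-dimensional subspace and $n$ vectors. Let $G$ have $m\ge C(d+\log(2n))$ rows of independent $\mathcal N(0,1/m)$ entries. With probability at least $0.99$, it preserves all norms on the subspace, and the norms of the $n$ vectors, within a factor $2$. Also, a symmetric matrix $B$ satisfies $\|B\|\le2\max_u|u^\top Bu|$, where $u$ ranges over a $1/4$-net of the unit sphere.

## Appendix B. Proofs of the lemmas

### B.1. Proof of Lemma 3.3

Independence of the views gives $\mathbb E_x\psi_i=m_i(x)$ and
$$\Sigma_i=U_i\big(\Sigma_{i-1}\otimes(xx^\top+I)\big)U_i^\top.$$
Part (1) follows by induction and positivity of the covariance. The same induction gives $\Sigma_i\succeq I$. Part (2) follows from the independence of $\psi_i$ and $\psi_i'$.

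For part (3), let $W$ be a real Gaussian variable, possibly constant, with $\mathbb EW^2=1$. Either its standard deviation is at least $1/2$, or its mean has modulus at least $\sqrt3/2$. In both cases its density on $[-1/2,1/2]$ is bounded by an absolute constant. Thus $\mathbb E|W|^{-1/2}\le C_0$.

Order the $2i$ views. Let $g_l^2$ be the conditional expectation of $Q_i^2$ given the first $l$ of them. Then $g_0=\|\Sigma_i(x)\|_F$ and $g_{2i}=|Q_i|$.

Condition on the first $l-1$ views, and expand $Q_i$ in an orthonormal basis of polynomials in the views after the $l$th. This gives $g_l^2=\sum_jW_j^2$. Each $W_j$ is linear in the $l$th view, hence Gaussian, and $\sum_j\mathbb EW_j^2=g_{l-1}^2$. Omitting zero terms, convexity of $s\mapsto s^{-1/4}$ gives
$$\Big(\frac{g_l^2}{g_{l-1}^2}\Big)^{-1/4}\le\sum_j\frac{\mathbb EW_j^2}{g_{l-1}^2}\Big(\frac{W_j^2}{\mathbb EW_j^2}\Big)^{-1/4}.$$
So the conditional expectation of $g_l^{-1/2}$ is at most $C_0g_{l-1}^{-1/2}$. Iterating gives $\mathbb E_x|Q_i|^{-1/2}\le C_0^{2i}g_0^{-1/2}$, and Markov's inequality finishes the proof. $\square$

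### B.2. Proof of Lemma 3.4

If the dimension is at most $D$, then $e=0$. Otherwise $\lambda_{D+1}(A)\le\theta$ by the trace bound, so $\lambda_{D+1}(\hat A)\le2\theta$ by Weyl's inequality. Hence $e^\top Ae\le e^\top\hat Ae+\theta\le3\theta$. $\square$

### B.3. Proof of Lemma 3.6

Put $\alpha=\sqrt{c_1}$ and $\rho=\alpha\tau$. Pick $a_0\in\mathcal A$, and let $x\in\Omega$ be within $\alpha\rho$ of it. Let $B_T$ be the unit ball of $T=T_x\Omega$, and set
$$\mathcal A'=\{(a-a_0)/\rho:\ a\in\mathcal A,\ \|a-a_0\|\le\rho\}.$$
By (A1), every point of $\mathcal A'$ is within $C\alpha$ of $B_T$. Conversely, take $v\in T$ with $\|v\|\le1-3\alpha$. At time $1$, the geodesic from $x$ with velocity $\rho v$ is within $\alpha\rho/2$ of $x+\rho v$. Hence $v$ is within $3\alpha$ of $\mathcal A'$.

The Hausdorff distance between $\mathcal A'$ and $B_T$ is therefore at most $C\alpha$. For small $\alpha$, comparing volumes in $T$ gives $|\mathcal A|\ge2^d$.

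Apply (A5), with $m=\lceil C\log|\mathcal A|\rceil$, to $T$ and to the normal components of the points of $\mathcal A'$. With probability at least $0.99$, the set $G\mathcal A'$ is within Hausdorff distance $C\alpha$ of the ellipsoid $GB_T$. The squared support function of this ellipsoid is $u^\top Bu$, where $B=GP_TG^\top$ and $P_T$ projects onto $T$. The matrix $B$ has $d$ eigenvalues in $[1/4,4]$, and its other eigenvalues vanish.

The computable function $\phi(u)=\max_{a\in\mathcal A'}\langle u,Ga\rangle$ thus satisfies $|\phi(u)^2-u^\top Bu|\le C\alpha$ for unit $u$. Construct a $1/4$-net of the sphere of size $C^m=\mathrm{poly}(|\mathcal A|)$ by normalizing the nonzero points of a grid of mesh $c/\sqrt m$ in $B_2(0)$. By linear programming, find a symmetric $\hat B$ minimizing $\max_u|u^\top\hat Bu-\phi(u)^2|$ over the net.

By (A5), $\|\hat B-B\|\le4C\alpha<1/8$ for small $c_1$. Exactly $d$ eigenvalues of $\hat B$ exceed $1/8$. $\square$

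### B.4. Proof of Lemma 3.7

Constants here may depend on $\bar d$. The graph parametrization in (A1) shows that $\mu(B_\rho(x))$ is comparable to $p(x)\rho^d$ for $\rho\le c_0\tau$. Regularity then gives the first two bounds.

For the third, we split the integral as in [1], but at a fixed radius $\alpha\tau$. Let $y=x+z+h(z)$ lie in this ball. The ratio $p(y)/p(x)$, the Jacobian, and $\|y-x\|^2/\|z\|^2$ are all $1+O(\alpha)$. The projection of this part of $\Omega$ contains the tangent ball of radius $\alpha\tau/2$. Outside the ball, the kernel is at most $e^{-\alpha^2\tau^2/t}$. Therefore
$$\Big|\frac{S(x,t)}{p(x)(\pi t)^{d/2}}-1\Big|\le C\alpha+Ce^{-c\alpha^2\tau^2/t}+Ck\Big(\frac{\tau^2}t\Big)^{d/2}e^{-\alpha^2\tau^2/t}.$$
Choose $\alpha$ small, and then $a$ small. $\square$

### B.5. Proof of Lemma 3.9

Choose a prime $q\in[(b/20)^m,2(b/20)^m]$. Since $m\ge10$, we have $q>\max(b,M)$. We claim that some $g\in\{0,\dots,q-1\}^m$ satisfies both of the following:

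- **(a)** $\operatorname{dist}(jg/q,\mathbb Z^m)>\sqrt m/b$ for all $j\not\equiv0\pmod q$.
- **(b)** $\langle n,g\rangle+n'\not\equiv0\pmod q$ for all $n\in\mathbb Z^m$, $n'\in\mathbb Z$ with $\|n\|_1\le M$ and $0<|n'|\le M$.

Take $g$ uniformly at random. For each $j\not\equiv0$, the vector $jg$ is uniform modulo $q$. So (a) fails for this $j$ with probability at most the volume of a ball of radius $2\sqrt m/b$, which is at most $(9/b)^m$. The union bound gives $2(9/20)^m<1/2$.

Each pair in (b) fails with probability at most $1/q$, and there are at most $2M(2e(1+M/m))^m$ pairs. The union bound gives $2M4^{-m}<1/2$. This proves the claim.

Write $\mathbf e(\theta)=e^{2\pi i\theta}$. For $\theta,\varphi\in\mathbb R/\mathbb Z$, define
$$\gamma(\theta)=\big(\mathbf e(g_1\theta),\dots,\mathbf e(g_m\theta),\sqrt m\,\mathbf e(q\theta)\big),$$
$$\Omega_1=\{(\gamma(\theta),\sqrt m\,\mathbf e(\theta))\},\qquad\Omega_2=\{(\gamma(\theta),\sqrt m\,\mathbf e(\varphi))\}.$$
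Uniform parameters give the uniform distributions on these sets.

*Moments.* On $\Omega_2$, a monomial of degree at most $M$ in the coordinates and their conjugates is a constant multiple of
$$\mathbf e\big((\langle n,g\rangle+n''q)\theta+n'\varphi\big),\qquad\|n\|_1,|n'|\le M.$$
Its restriction to $\Omega_1$ is obtained by setting $\varphi=\theta$. If $n'=0$, the two means agree. If $n'\ne0$, both vanish, the one on $\Omega_1$ by (b).

*Reach.* Consider either the curve $\gamma$ or $\Omega_1$. By symmetry, it suffices to check the criterion in (A1) for the points $x,y$ with parameters $0,\theta$. We use $|\mathbf e(s)-1|\ge4\operatorname{dist}(s,\mathbb Z)$.

If $|\theta|\le1/(2q)$, then $\|y-x\|\ge4\sqrt m\,q|\theta|$. Taylor's formula bounds the distance to the tangent line by $2\pi^2q^2\sqrt{3m}\,\theta^2$. The criterion holds because $b\ge5$.

Otherwise write $\theta=(j+s)/q$, with $j\not\equiv0$ and $|s|\le1/2$. If $|s|\ge1/(2b)$, the coordinate $\sqrt m\,\mathbf e(q\theta)$ gives $\|y-x\|\ge2\tau$. If $|s|<1/(2b)$, then (a) gives $\operatorname{dist}(\theta g,\mathbb Z^m)\ge\sqrt m/(2b)$, and again $\|y-x\|\ge2\tau$. At such distances the criterion is automatic.

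Both curves are thus embedded with reach at least $\tau$. The same holds for $\Omega_2$, the product of $\gamma$ and a circle of radius $\sqrt m$.

*Mass.* Both curves have length at most $Cqb\tau$, and the last circle has length $2\pi b\tau$. Balls of radius $c_0\tau/2$ therefore have mass at least $c/(qb^2)\ge cb^{-m}$. $\square$
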